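# One Message is Second-Order Optimal for Testing Independence of Binary and Gaussian Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two parties with unlimited samples must decide whether their samples are $\rho$-correlated or independent, with error probabilities $\delta$ and $\varepsilon$. Sahasranand and Tyagi gave a one-way test and showed that, for binary and Gaussian symmetric sources, no one-way test has a smaller leading term when one of the errors is fixed. Does this persist when both errors are small and the parties may interact? We prove that it does, and we determine the second-order term as well. With any number of rounds, the minimum communication for these sources is $r^2/(2\ln2)+o(r)$ bits, where $r=(Q^{-1}(\varepsilon)+\sqrt{1-\rho^2}\,Q^{-1}(\delta))/\rho$ and $Q$ is the Gaussian tail function. The remainder is $O(\log r)$ when $\log(1/\delta)$ and $\log(1/\varepsilon)$ are comparable. The converse rests on a weighted hypercontractive inequality for complex values of the correlation.**

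## I. Introduction

Party $\mathcal P_1$ holds $X^n$ and party $\mathcal P_2$ holds $Y^n$. The pairs $(X_k,Y_k)$ are i.i.d. according to either $\mathrm P_{XY}$ or $\mathrm P_X\mathrm P_Y$. The parties may wrongly declare independence with probability at most $\delta$, and wrongly declare dependence with probability at most $\varepsilon$. If samples are free, how many bits must they exchange?

Sahasranand and Tyagi [1] studied this question for one-way tests. For a source with maximal correlation $\rho$ and $\delta,\varepsilon<1/2$, their main theorem bounds the minimum communication by
$$C(\delta,\varepsilon)\le\frac1{\rho^2}\left(\sqrt{\log\frac1\varepsilon}+\sqrt{(1-\rho^2)\log\frac1\delta}\right)^2+O\left(\sqrt{\log\frac1{\varepsilon\delta}}\right).\tag{1}$$
For the binary and Gaussian symmetric sources $\mathtt{BSS}(\rho)$ and $\mathtt{GSS}(\rho)$, their lower bounds match the leading term when one error is fixed. They left open the joint dependence on two small errors: at $\delta=\varepsilon$ their bounds differ by a factor $(1+\sqrt{1-\rho^2})^2$. They also asked whether interaction helps.

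For interactive tests, Hadar, Liu, Polyanskiy and Shayevitz [3], building on [4], bounded the divergence between the two hypotheses by $\rho^2$ times the communication. The resulting lower bound is $\rho^{-2}((1-\delta)\log(1/\varepsilon)-1)$ [2, Theorem 5], which stays bounded as $\delta\to0$. The coin theorem of [5] bounds the distinguishing advantage up to a constant factor. Borell's noise stability theorem [6] can handle both errors for a single message and a Gaussian source, but it does not cover binary sources. A separate literature treats error exponents at a fixed rate per sample, for testing against independence [7], [8], for testing against dependence [9], and for the tradeoff between the two exponents [10], [11].

In this paper we answer both questions of [1]. For $\mathtt{BSS}(\rho)$ and $\mathtt{GSS}(\rho)$, with or without interaction, the minimum communication is
$$\frac{r^2}{2\ln2}+o(r),\qquad r=r(\delta,\varepsilon):=\frac{Q^{-1}(\varepsilon)+\sqrt{1-\rho^2}\,Q^{-1}(\delta)}{\rho},\tag{2}$$
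uniformly over errors bounded away from $1$. Thus the leading term of (1) is optimal for all interactive tests, jointly in $\delta$ and $\varepsilon$. Since the remainder in (1) has order $r$, (2) also identifies the term of that order.

The upper bound is a modest refinement of [1], whose test adapts a scheme of [12]. We use the "largest sample" variant of Hadar and Shayevitz [13]. Our main contribution is the converse, which has four steps.

1. We bound the probability of a rectangle at a complex correlation by its probabilities at two real correlations. For purely imaginary correlation this bound follows from Beckner's inequality [14]; see [15] for a recent use of imaginary noise in bilinear estimates. We need it around every real correlation. Our tensorization passes through the hybrids $(X^k,Y_{k+1}^n)$, familiar from [16], [4], [3], [9].
2. We stop the protocol when its internal information density reaches a threshold. This uses spectrum slicing (*cf.* [17]).
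3. A contour integral then determines the error probabilities up to a constant factor.
4. A positivity argument removes that factor.

Section II states the problem and the results, and Section III analyzes the scheme. Sections IV and V prove the two lower bounds. Section VI lists what remains open.

*Notation.* We write $\log$ and $\ln$ for the binary and natural logarithms, and $Q$ for the standard normal tail function. In $\mathtt{BSS}(\rho)$ the variables $X,Y$ are uniform on $\{-1,1\}$, and in $\mathtt{GSS}(\rho)$ they are jointly Gaussian and standard. In both cases $\mathbb E[XY]=\rho$. Changing the sign of $Y$ if necessary, we fix $\rho\in(0,1)$ and put $\sigma=\sqrt{1-\rho^2}$. We also fix $\eta\in(0,1/2]$. The positive constants $c,K$, and those implied by $O(\cdot)$, depend only on $\rho$ and $\eta$ unless stated otherwise.

## II. Minimum interactive communication for independence testing

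The samples have law $\mathrm P_{XY}$ under $\mathcal H_0$ and $\mathrm P_X\mathrm P_Y$ under $\mathcal H_1$. In an *interactive test* of length $l$, the parties exchange at most $l$ bits in any number of rounds, using shared and private randomness. Then $\mathcal P_2$ declares a hypothesis. We call it an $(l,\delta,\varepsilon)$-test if
$$\mathbb P_{\mathcal H_0}(\text{declare }\mathcal H_1)\le\delta,\qquad \mathbb P_{\mathcal H_1}(\text{declare }\mathcal H_0)\le\varepsilon .$$

**Definition 1.** $C_\infty(\delta,\varepsilon)$ is the least $l$ for which an interactive $(l,\delta,\varepsilon)$-test exists for some $n$. The quantity $C(\delta,\varepsilon)$ of [1] is the same minimum over tests in which only $\mathcal P_1$ transmits. Hence $C_\infty\le C$.

### A. Upper bound

The maximal correlation of $(X,Y)$ is the largest value of $\mathbb E[f(X)g(Y)]$ over functions of mean $0$ and variance $1$. It equals $\rho$ for $\mathtt{BSS}(\rho)$ and $\mathtt{GSS}(\rho)$.

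**Theorem 1** (Upper bound). *Let $\mathrm P_{XY}$ be $\mathtt{GSS}(\rho)$, or any finite-alphabet source with maximal correlation $\rho$. If $\delta,\varepsilon\in(0,1-\eta]$ and $r=r(\delta,\varepsilon)\ge2$, then*
$$C(\delta,\varepsilon)\le\frac{r^2}{2\ln2}+3\log r+O(1).$$

*Remark 1.* For $\varepsilon\le1/2$ we have $0\le Q^{-1}(\varepsilon)\le\sqrt{2\ln(1/\varepsilon)}$. So Theorem 1 implies (1) with remainder $O(\log\log\frac1{\varepsilon\delta})$.

### B. Lower bounds

From here on in this section the source is $\mathtt{BSS}(\rho)$ or $\mathtt{GSS}(\rho)$. The first bound has a logarithmic remainder but loses a constant factor in the errors. The second loses nothing in the errors.

**Theorem 2** (Lower bound 1). *There is $r_0(\rho)$ such that, for all $\delta,\varepsilon\in(0,1/2]$ with $r=r(\delta,\varepsilon)\ge r_0(\rho)$,*
$$C_\infty\left(\frac\delta{40},\frac\varepsilon{40}\right)\ge\frac{r^2}{2\ln2}-80\log r-3 .$$

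**Theorem 3** (Lower bound 2). *Uniformly over $\delta,\varepsilon\in(0,1-\eta]$, as $r=r(\delta,\varepsilon)\to\infty$,*
$$C_\infty(\delta,\varepsilon)\ge\frac{r^2}{2\ln2}-o(r).$$

Theorems 1 and 3 give (2) for both $C$ and $C_\infty$.

### C. Special cases: Two small errors and one fixed error

**Corollary 4.** *The following hold for $C_\infty$, and equally for $C$.*

1) *If $\delta,\varepsilon\to0$ with $\log(1/\delta)/\log(1/\varepsilon)\in[\eta,1/\eta]$, then*
$$C_\infty(\delta,\varepsilon)=\frac1{\rho^2}\left(\sqrt{\log\frac1\varepsilon}+\sqrt{(1-\rho^2)\log\frac1\delta}\right)^2+O\left(\log\log\frac1\varepsilon\right).$$

2) *If $\delta\in(0,1)$ is fixed and $\varepsilon\to0$, then*
$$C_\infty(\delta,\varepsilon)=\frac1{\rho^2}\log\frac1\varepsilon+\frac{Q^{-1}(\delta)+o(1)}{\rho^2}\sqrt{\frac{2(1-\rho^2)}{\ln2}\log\frac1\varepsilon}.$$

3) *If $\varepsilon\in(0,1)$ is fixed and $\delta\to0$, then*
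$$C_\infty(\delta,\varepsilon)=\frac{1-\rho^2}{\rho^2}\log\frac1\delta+\frac{Q^{-1}(\varepsilon)+o(1)}{\rho^2}\sqrt{\frac{2(1-\rho^2)}{\ln2}\log\frac1\delta}.$$

*Proof.* With $L=\ln(1/\varepsilon)\to\infty$, both $Q^{-1}(\varepsilon)$ and $Q^{-1}(40\varepsilon)$ equal $\sqrt{2L}+O(\ln L/\sqrt L)$. The same holds for $\delta$. Part 1 follows from Theorem 1 at $(\delta,\varepsilon)$ and Theorem 2 at $(40\delta,40\varepsilon)$. Parts 2 and 3 follow by expanding the square in (2). ∎

## III. The scheme achieving the upper bound

Put $\tau=Q^{-1}(\varepsilon)$ and $z=Q^{-1}(\delta)$, and let $f,g$ attain the maximal correlation.

1) The parties split their samples into $2^l$ blocks of length $N$. For block $j$ they compute $U_j=N^{-1/2}\sum f(X_k)$ and $V_j=N^{-1/2}\sum g(Y_k)$.
2) $\mathcal P_1$ sends an index $J$ that maximizes $U_j$.
3) $\mathcal P_2$ declares $\mathcal H_0$ if and only if $V_J>\tau+\rho/r$.

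*Proof of Theorem 1.* By the central limit theorem, as $N\to\infty$ the errors converge to their values for Gaussian pairs $(U_j,V_j)$. It suffices to make these limits strictly smaller than $\varepsilon$ and $\delta$.

Under $\mathcal H_1$ the limit is $Q(\tau+\rho/r)<\varepsilon$. Under $\mathcal H_0$ we have $V_J=\rho U_J+\sigma Z$, with $Z$ standard normal and independent of $U_J$. Splitting on whether $U_J<r+2/r$ bounds the error by
$$\exp\big(-2^lQ(r+2/r)\big)+Q\big(z+\rho/(\sigma r)\big).$$
Since $|z|\le Kr$, we have $Q(z)-Q(z+\rho/(\sigma r))\ge e^{-Kr^2}$. Also $Q(r+2/r)\ge cr^{-1}e^{-r^2/2}$. The error is therefore below $Q(z)=\delta$ once $2^l\ge Kr^3e^{r^2/2}$. ∎

## IV. Proof of lower bound 1

### A. Reduction to deterministic binary protocols

By a *protocol* we mean a deterministic protocol tree on $\{-1,1\}^n\times\{-1,1\}^n$ whose leaves are labelled *accept* ($\mathcal H_0$) or *reject* ($\mathcal H_1$).

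**Lemma 5.** *Suppose an $(l,\delta,\varepsilon)$-test exists for $\mathtt{BSS}(\rho)$ or $\mathtt{GSS}(\rho)$. Then for all $\delta'>\delta$ and $\varepsilon'>\varepsilon$ there is a protocol of depth at most $l+3$ whose errors for $\mathtt{BSS}(\rho)$ are at most $\delta'$ and $\varepsilon'$.*

*Proof.* The error pair of the test is an average of error pairs of deterministic tests. By Carathéodory's theorem in $\mathbb R^2$, three deterministic tests suffice.

In the Gaussian case these tests are specified by finitely many measurable subsets of $\mathbb R^n$, each applied to the data of one party. Approximate these sets in Gaussian measure by finite unions of boxes. Then replace each Gaussian sample by a normalized sum of many binary samples. By the central limit theorem the errors change arbitrarily little.

Finally, $\mathcal P_1$ uses additional samples to choose one of the three tests with approximately the right probabilities, and announces it with two bits. One more bit announces the decision. ∎

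### B. Rectangles at a complex correlation

For $x,y\in\{-1,1\}^n$ and complex $w$ with $|\mathrm{Im}\,w|<\pi/2$, define
$$T_w(x,y)=\prod_{k=1}^n\frac{e^{wx_ky_k}}{2\cosh w},\qquad P_w(x,y)=2^{-n}T_w(x,y).$$
The complex measure $P_w$ has total mass $1$ and is analytic in $w$. For real $t$, $P_t$ is the law of $n$ samples of $\mathtt{BSS}(\tanh t)$. Thus $\mathcal H_1$ corresponds to $P_0$, and $\mathcal H_0$ to $P_{t_*}$ with $t_*=\operatorname{artanh}\rho$.

We regard $T_w$ as a symmetric matrix. The pairing $\langle f,g\rangle=2^{-n}\sum_xf(x)g(x)$ is bilinear, and $\|\cdot\|$ is the $L^2$ norm for the uniform measure. Given real $t$ and positive functions $f,g$, put
$$\iota(x,y)=\ln\frac{f(x)\,g(y)}{T_tg(x)\,T_tf(y)}.\tag{3}$$

**Lemma 6.** *Let $|\alpha|\le\pi/4$ and $\kappa=\cos2\alpha$. The matrix with entries $e^{\kappa\iota(x,y)/2}\,T_{t+i\alpha}(x,y)$ has operator norm at most $1$. Consequently, every nonempty rectangle $R$ satisfies*
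$$|P_{t+i\alpha}(R)|\le P_t(R)^{\kappa}\,P_0(R)^{(1-\kappa)/2}.\tag{4}$$

*Proof. One coordinate.* Write $\iota(x,y)=-a+px+qy$. By concavity of the logarithm, $a\ge0$, with equality only for constant $f$ and $g$. In that case the matrix is $T_{t+i\alpha}$, whose singular values are $1$ and $|\tanh(t+i\alpha)|\le1$. So assume $a>0$.

We have $2|\cosh(t+i\alpha)|^2=\cosh2t+\kappa$ and $2|\sinh(t+i\alpha)|^2=\cosh2t-\kappa$. Hence the singular values $s_1,s_2$ satisfy
$$s_1^2s_2^2=e^{-2\kappa a}\,\frac{\cosh2t-\kappa}{\cosh2t+\kappa}\le1,\tag{5}$$
$$s_1^2+s_2^2=e^{-\kappa a}\,\frac{e^{2t}\cosh\kappa(p+q)+e^{-2t}\cosh\kappa(p-q)}{\cosh2t+\kappa}.$$
By (5) it suffices to show $(1-s_1^2)(1-s_2^2)\ge0$. This product is a positive multiple of
$$\Psi(\kappa)=\cosh2t\,\cosh\kappa a+\kappa\sinh\kappa a-\tfrac12e^{2t}\cosh\kappa(p+q)-\tfrac12e^{-2t}\cosh\kappa(p-q).$$
At $\kappa=1$ the matrix maps $\sqrt{g\,T_tf}$ to $\sqrt{f\,T_tg}$, and its transpose maps the latter back. So $1$ is a singular value, and $\Psi(1)=0$.

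Expand $\Psi(\kappa)=\sum_{j\ge0}c_j(\kappa a)^{2j}/(2j)!$, where
$$c_j=\cosh2t+\frac{2j}a-\frac{e^{2t}}2\Big(\frac{p+q}a\Big)^{2j}-\frac{e^{-2t}}2\Big(\frac{p-q}a\Big)^{2j}.$$
The sequence $c_j$ is concave and $c_0=0$, so once it is negative it stays negative. If it is never negative, then $\Psi\ge0$. Otherwise let $j_0$ be the first index with $c_{j_0}<0$. Termwise comparison gives $\Psi(\kappa)\ge\kappa^{2j_0}\Psi(1)=0$ for $\kappa\in[0,1]$.

*Tensorization.* Let $T^{(k)}_w$ act on coordinate $k$ alone. For $0\le k\le n$ set
$$f_k=T_t^{(k+1)}\cdots T_t^{(n)}f,\qquad g_k=T_t^{(1)}\cdots T_t^{(k)}g,\tag{6}$$
and let $D_k$ be multiplication by $(f_k/g_k)^{\kappa/2}$. Our matrix is $D_nT_{t+i\alpha}D_0^{-1}$. This is the product of the matrices $D_kT^{(k)}_{t+i\alpha}D_{k-1}^{-1}$ for $k=n,\dots,1$.

The $k$th factor is block diagonal, with one block for each edge of the cube in direction $k$. Since $f_{k-1}=T_t^{(k)}f_k$ and $g_k=T_t^{(k)}g_{k-1}$, each block is the one-coordinate matrix for the restrictions of $f_k$ and $g_{k-1}$ to that edge. So every factor is a contraction.

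*Rectangles.* The norm bound gives
$$|\langle f,T_{t+i\alpha}g\rangle|\le\|f^{1-\kappa/2}(T_tg)^{\kappa/2}\|\;\|g^{1-\kappa/2}(T_tf)^{\kappa/2}\|.$$
For $R=\mathcal A\times\mathcal B$, let $f\downarrow1_{\mathcal A}$ and $g\downarrow1_{\mathcal B}$. By Hölder's inequality, the limit of the first squared norm is at most $P_t(R)^\kappa(2^{-n}|\mathcal A|)^{1-\kappa}$. The second is bounded likewise, and (4) follows. ∎

### C. Stopping the protocol

To sum (4) over a partition, we need to control $\sum_R\sqrt{P_0(R)}$. For a protocol of depth $l$ with $P_0(\text{accept})\le\varepsilon'$, the Cauchy–Schwarz inequality bounds the sum over accepting leaves by $\sqrt{2^l\varepsilon'}$. The sum over rejecting leaves can be much larger. The next lemma replaces the leaves by a better partition.

**Lemma 7.** *Consider a protocol of depth at most $l$ with $P_0(\text{accept})\le\varepsilon'$. Let $t$ be real, let $m\ge0$ be an integer, and put $N=17(l+1)(m+2)^4$. The inputs can be partitioned into rectangles forming three families $\mathcal R_0,\mathcal R_1,\mathcal R_2$, such that the protocol accepts on $\mathcal R_0$, rejects on $\mathcal R_1$, and*
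$$\sum_{\text{all }R}\sqrt{P_0(R)}\le Ne^{m/2},\qquad\sum_{R\in\mathcal R_2}P_t(R)\le Ne^{-m/2}\sqrt{2^l\varepsilon'}.$$

*Proof.* Let $\mathcal A_u\times\mathcal B_u$ be the set of inputs that reach node $u$, ignoring empty nodes. For $x\in\mathcal A_u$ and $y\in\mathcal B_u$, define the levels
$$a_u(x)=\min\{\lfloor-\ln P_t(\mathcal B_u\mid x)\rfloor,\,m+1\},\qquad b_u(y)=\min\{\lfloor-\ln P_t(\mathcal A_u\mid y)\rfloor,\,m+1\}.$$
They vanish at the root and are nondecreasing along every path.

Follow an input to the last node $u$ at which its levels $(a,b)$ satisfy $a+b\le m$, and record $(u,a,b)$. If $u$ is not a leaf, also record the next node $u'$ and the levels $(a',b')$ there, so that $a'+b'>m$. By monotonicity, the inputs with a given record are exactly those that reach the recorded nodes with the recorded levels. They form a rectangle, which we call a cell. Each node $u$ has at most $2(m+2)^4$ cells.

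The set $\{x\in\mathcal A_u:a_u(x)=a\}$ has uniform measure at most $e^{a+1}P_t(\mathcal A_u\times\mathcal B_u)$, and similarly for $y$. So every rectangle $R$ inside a cell of $u$ satisfies
$$\sqrt{P_0(R)}\le e^{m/2+1}P_t(\mathcal A_u\times\mathcal B_u).\tag{7}$$

Put the cells of leaves in $\mathcal R_0$ or $\mathcal R_1$ according to their labels. Now take any other cell, and an accepting leaf $\mathcal A\times\mathcal B$ in the subtree rooted at $u'$. The part of the cell with $x\in\mathcal A$ has $P_t$-mass at most $2^{-n}|\mathcal A|e^{-a'}$. The part with $y\in\mathcal B$ has mass at most $2^{-n}|\mathcal B|e^{-b'}$. Delete the lighter part. Its mass is at most the geometric mean of the two bounds, hence at most $e^{-m/2}\sqrt{P_0(\mathcal A\times\mathcal B)}$.

After doing this for all such leaves, we are left with a rectangle containing no accepted input. Put it in $\mathcal R_1$. The deleted set is a disjoint union of at most two rectangles, which we put in $\mathcal R_2$.

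Each cell yields at most three rectangles, and $\sum_uP_t(\mathcal A_u\times\mathcal B_u)\le l+1$. Since $6e<17$, (7) gives the first bound. Each accepting leaf causes a deletion in at most $l(m+2)^4$ cells, which gives the second. ∎

### D. A contour integral

The following setting serves for both lower bounds. Let $\tau,z$ be bounded below by a fixed constant, on which the constants below may also depend. Let $r=(\tau+\sigma z)/\rho$ be large, and put
$$v=\sqrt{r^2-\tau^2},\qquad t=\operatorname{artanh}(\tau/r).$$
Since $-K\le\tau\le\rho r+K$, we have $|t|\le K$ and $cr\le v\le r$. The addition formula for $\sinh$ gives
$$\tau=v\sinh t,\qquad z=v\sinh(t_*-t).$$
Suppose a protocol of depth at most $l$ has errors at most $\delta'$ and $\varepsilon'$, where
$$l\ln2\le r^2/2,\qquad\ln(2^l\varepsilon')\le v^2/2-80\ln v.\tag{8}$$
Apply Lemma 7 with $m=\lfloor v^2/2-40\ln v\rfloor$, so that $N=O(v^{10})$. For large $r$,
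$$\sum_R\sqrt{P_0(R)}\le v^{-4}e^{v^2/4},\qquad\sum_{R\in\mathcal R_2}P_t(R)\le v^{-4}.\tag{9}$$

For $j=0,1,2$ define
$$F_j(w)=\sum_{R\in\mathcal R_j}P_w(R),\qquad H_j(w)=F_j(t+w)\exp\big(\tfrac12v^2\sinh^2w\big).$$
Then $F_0+F_1+F_2=1$, and
$$H_0(-t)\le\varepsilon'e^{\tau^2/2},\qquad H_1(t_*-t)\le\delta'e^{z^2/2},\qquad H_2(0)\le v^{-4}.\tag{10}$$
Let $s$ be real, $|\alpha|\le\pi/4$ and $\kappa=\cos2\alpha$. By (4), (9) and Hölder's inequality,
$$|F_j(t+s+i\alpha)|\le F_j(t+s)^\kappa\big(v^{-4}e^{v^2/4}\big)^{1-\kappa}.$$
Since $\mathrm{Re}\sinh^2(s+i\alpha)=\kappa\sinh^2s-(1-\kappa)/2$, this becomes
$$|H_j(s+i\alpha)|\le H_j(s)^\kappa\,v^{-4(1-\kappa)}.\tag{11}$$

For real $b$ with $3\le|b|\le Kv$, define the integral along the imaginary axis
$$I_j=\frac1i\int_{-i\pi/4}^{i\pi/4}\frac{H_j(w)\,v\cosh w}{(1-b^{-1}v\sinh w)^2}\,dw .$$
Substitute $v\sinh w=i\lambda$ and use $\mathrm{Re}\,(1-i\lambda/b)^{-2}\ge1-3\lambda^2/b^2$. For large $r$ we obtain
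$$I_0+I_1+I_2=\int_{|\lambda|\le v/\sqrt2}\frac{e^{-\lambda^2/2}\,d\lambda}{(1-i\lambda/b)^2}\ge\frac23\sqrt{2\pi}-o(1)>1.6.\tag{12}$$

We claim that, for $|s|\le K$,
$$b^{-1}v\sinh s\le\tfrac12\quad\Longrightarrow\quad|I_j|\le9|b|\,H_j(s)+O(v^{-3}).\tag{13}$$
To see this, move the contour to the other three sides of the rectangle with corners $\pm i\pi/4$ and $s\pm i\pi/4$. Write $\xi=v\sinh w$. On the whole rectangle $\mathrm{Re}(\xi/b)\le1/2$. So there is no pole, and $|1-\xi/b|^2\ge\frac14+(\mathrm{Im}\,\xi/b)^2$.

On the horizontal sides $|H_j|\le v^{-4}$ by (11), so they contribute $O(v^{-3})$. On the vertical side $|H_j|\le H_j(s)+v^{-4}$ and $|d\xi|\le\sqrt2\,d(\mathrm{Im}\,\xi)$. Finally,
$$\sqrt2\int_{\mathbb R}\frac{d\lambda}{1/4+\lambda^2/b^2}=2\sqrt2\,\pi|b|<9|b|,$$
which proves (13).

Now suppose $\tau,z\ge0$. Take $b=2z+3$ if $z\le\tau$, and $b=-(2\tau+3)$ otherwise. Then (13) applies at all three points in (10). Since $(1+x)e^{x^2/2}\le1/Q(x)$ for $x\ge0$, we have $|b|e^{\tau^2/2}\le3/Q(\tau)$ and $|b|e^{z^2/2}\le3/Q(z)$. Comparing with (12), we conclude that for large $r$
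$$\frac{\varepsilon'}{Q(\tau)}+\frac{\delta'}{Q(z)}\ge\frac1{18}.\tag{14}$$

*Proof of Theorem 2.* Take $\tau=Q^{-1}(\varepsilon)$ and $z=Q^{-1}(\delta)$. If the bound fails, Lemma 5 gives a protocol with $l\ln2\le r^2/2-80\ln r$ and errors at most $\delta'=\delta/39$ and $\varepsilon'=\varepsilon/39$. Since $\varepsilon'\le e^{-\tau^2/2}$, condition (8) holds. Then (14) gives $2/39\ge1/18$, which is false. ∎

## V. Proof of lower bound 2

The constant in (14) matters only when $\tau$ or $z$ stays bounded. To treat that case, we show that $\lambda\mapsto H_j(i\lambda/v)$ is close to the Fourier transform of a nonnegative measure. We begin with one coordinate.

**Lemma 8.** *Let $n=1$, let $f,g>0$, and define $\iota$ by (3). There are a real function $S(x,y)$ and a number $\gamma\ge0$, independent of $\alpha$ and bounded in absolute value by $K$, with the following property. For $|\alpha|\le c$, the matrices defined entrywise by*
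$$A=e^{(1/2-2\alpha^2)\iota}\,T_{t+i\alpha},\qquad B=e^{(1/2-2\alpha^2)\iota}\,T_t\,e^{i\alpha S+\alpha^2(\iota-\gamma)}$$
*are contractions, and for all complex vectors $\chi,\psi$,*
$$|\langle\chi,(A-B)\psi\rangle|\le K|\alpha|\,\big(\|\chi\|^2-\|B^{\mathsf T}\chi\|^2\big)^{1/2}\big(\|\psi\|^2-\|A\psi\|^2\big)^{1/2}.\tag{15}$$
*The constants depend only on an upper bound for $|t|$.*

*Proof.* Put $\theta=\tanh t$. Scaling $f$ or $g$ does not change $\iota$, so take $f(x)=1+u_1x$ and $g(y)=1+u_2y$. Put $d=(u_1^2+u_2^2)^{1/2}$. In this proof $(X,Y)$ has the law $\pi\propto f(x)g(y)T_t(x,y)$, with marginals $\mu$ and $\nu$.

*Change of basis.* Let $S$ be the projection of $XY-\theta$ onto the span of $1,X,Y$ in $L^2(\pi)$, and let $W=XY-\theta-S$. The orthogonal complement of that span is spanned by $XY/\pi(X,Y)$, so
$$W=\frac{4XY}{\pi(X,Y)\sum_{x,y}\pi(x,y)^{-1}},\qquad|W|\le4.$$
We have $e^{\iota/2}T_t=\pi/\sqrt{\mu\nu}$. Moreover, $e^{i\alpha S}$ is a unimodular function of $x$ times a unimodular function of $y$. Absorb these factors, and $\sqrt\mu$ and $\sqrt\nu$, into $\chi$ and $\psi$. This isometry turns $A$ and $B$ into the forms $\mathbb E[k(X,Y)\chi(X)\psi(Y)]$ on $L^2(\mu)\times L^2(\nu)$, with kernels
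$$k_A=\frac{e^{i\alpha\theta}}{\cos\alpha+i\theta\sin\alpha}\,e^{i\alpha W-2\alpha^2\iota},\qquad k_B=e^{-\alpha^2(\iota+\gamma)}.$$
The fraction equals $1+(1-\theta^2)\alpha^2/2+O(|\alpha|^3)$. Choose
$$\gamma=\mathbb E\iota-\tfrac12\big(1-\theta^2-\mathbb EW^2\big).$$
Then $\mathbb Ek_A$ and $\mathbb Ek_B$ both equal $1-\alpha^2(\mathbb E\iota+\gamma)+O(|\alpha|^3)$.

If $2\alpha^2$ is replaced by $\sin^2\alpha$ in $k_A$, the form is a contraction by Lemma 6, and the mean of its kernel is $1-\gamma\alpha^2+O(|\alpha|^3)$. Hence $\gamma\ge0$.

*Matrix entries.* Use the orthonormal bases consisting of $1$ (index $0$) and the standardized $X$ or $Y$ (index $1$). We claim that the matrix $M$ of either form satisfies
$$M_{00}=1-\alpha^2(\mathbb E\iota+\gamma)+O(|\alpha|^3d^2),\qquad M_{01},M_{10}=O(\alpha^2d),\qquad M_{11}=\theta'+O(|\alpha|),\tag{16}$$
where $\theta'$ is the correlation coefficient of $\pi$. By (5) at $\kappa=1$, $|\theta'|\le|\theta|$.

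The functions $T_tf$ and $T_tg$ lie in $[1-|\theta|,2]$. It follows that $\pi\le K\mu\nu$, $\pi\le Kfg$ and $e^{|\iota|}\le K/(fg)$. In particular $\mathbb Ee^{|\iota|}\le K$. So $\gamma$ is bounded, and for $|\alpha|\le c$ the first three $\alpha$-derivatives of every entry are bounded uniformly in $f,g$.

At $\alpha=0$ we have $M=\mathrm{diag}(1,\theta')$. The first derivatives of $M_{00},M_{01},M_{10}$ vanish there, because $W$ is orthogonal to $1,X,Y$. Taylor's theorem now gives (16) for $d\ge1/2$.

For $d\le1/2$ the entries are jointly smooth in $(u_1,u_2,t,\alpha)$. The symmetry $(x,y)\mapsto(-x,-y)$ shows that $M_{00}$ is even in $(u_1,u_2)$ and that $M_{01},M_{10}$ are odd. At $d=0$ we have $\iota=S=\gamma=0$ and $M_{00}=1$ for all $\alpha$. Hence $\partial_\alpha^3M_{00}=O(d^2)$, while $\partial_\alpha^2M_{01}$ and $\partial_\alpha^2M_{10}$ are $O(d)$. This proves (16) in all cases.

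*Conclusion.* We have
$$\mathbb E\iota=D(\pi_{X|Y}\,\|\,T_t\mid\nu)+D(\pi_{Y|X}\,\|\,T_t\mid\mu),\qquad\mathbb E[X\mid Y=y]-\theta y=\frac{(1-\theta^2)u_1}{1+\theta u_1y},$$
with divergences in nats and a symmetric formula for $\mathbb E[Y\mid X=x]$. Pinsker's inequality gives $\mathbb E\iota\ge cd^2$.

Put $\beta=|\alpha|d$. Using (16), and bounding the cross terms by $2\beta|\psi_0\psi_1|\le\beta^2|\psi_0|^2+|\psi_1|^2$, we get
$$\|M\psi\|^2\le(1-c\beta^2)|\psi_0|^2+\theta^2|\psi_1|^2+K|\alpha|\big(\beta^2|\psi_0|^2+|\psi_1|^2\big).$$
For small $|\alpha|$ this gives $\|\psi\|^2-\|M\psi\|^2\ge c(\beta^2|\psi_0|^2+|\psi_1|^2)$. The same holds for $M^{\mathsf T}$.

The explicit terms in (16) cancel in $A-B$. So the left side of (15) is at most $K|\alpha|(\beta|\chi_0|+|\chi_1|)(\beta|\psi_0|+|\psi_1|)$, and (15) follows. ∎

The right side of (15) telescopes over coordinates, so the total error will not depend on $n$.

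**Lemma 9.** *In the setting of Section IV-D, there are positive definite functions $G_0,G_1,G_2$ on $\mathbb R$, depending on the protocol, such that $H_j(i\lambda/v)-G_j(\lambda)\to0$ as $r\to\infty$, for every fixed real $\lambda$.*

*Proof.* Take $f,g>0$ on the cube and the hybrids (6). Apply Lemma 8 to $f_k$ and $g_{k-1}$ on every edge in direction $k$. This gives block diagonal contractions $A_k$ and $B_k$, which satisfy (15) by the Cauchy–Schwarz inequality.

Put $\psi^{(k)}=A_k\cdots A_1\psi$ and $\chi^{(k)}=B_{k+1}^{\mathsf T}\cdots B_n^{\mathsf T}\chi$. Then
$$\langle\chi,(A_n\cdots A_1-B_n\cdots B_1)\psi\rangle=\sum_{k=1}^n\langle\chi^{(k)},(A_k-B_k)\psi^{(k-1)}\rangle.$$
By (15) and Cauchy–Schwarz, the modulus of this sum is at most
$$K|\alpha|\Big(\sum_k\big(\|\chi^{(k)}\|^2-\|\chi^{(k-1)}\|^2\big)\Big)^{1/2}\Big(\sum_k\big(\|\psi^{(k-1)}\|^2-\|\psi^{(k)}\|^2\big)\Big)^{1/2}\le K|\alpha|\,\|\chi\|\,\|\psi\|.$$

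Only the path through the points $(x_1,\dots,x_k,y_{k+1},\dots,y_n)$ contributes to the $(x,y)$ entry of either product. Along it, the one-coordinate values of $\iota$ add up to (3). So the two products are given by the formulas for $A$ and $B$ in Lemma 8, with $S$ and $\gamma$ replaced by their sums $S(x,y)$ and $\Gamma(x,y)\ge0$ along the path.

Choose $\chi=f^{1/2+2\alpha^2}(T_tg)^{1/2-2\alpha^2}$ and $\psi=g^{1/2+2\alpha^2}(T_tf)^{1/2-2\alpha^2}$. For a nonempty rectangle $R=\mathcal A\times\mathcal B$, let $f\downarrow1_{\mathcal A}$ and $g\downarrow1_{\mathcal B}$ along a sequence on which the bounded functions $S$ and $\Gamma$ converge. Estimating the norms as in Lemma 6, we obtain
$$\Big|P_{t+i\alpha}(R)-\mathbb E_t\big[1_R\,e^{i\alpha S+\alpha^2(\iota-\Gamma)}\big]\Big|\le K|\alpha|\,P_t(R)^{1-4\alpha^2}P_0(R)^{2\alpha^2}.\tag{17}$$
Here $\mathbb E_t$ is expectation under $P_t$, and $\iota=-\ln\big(T_t1_{\mathcal B}(x)\,T_t1_{\mathcal A}(y)\big)$ on $R$.

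Do this for every rectangle of the partition, so that $S,\Gamma,\iota$ are defined everywhere. By Hölder's inequality and (9), the right sides of (17) sum to at most $K|\alpha|e^{\alpha^2v^2}$. By Cauchy–Schwarz,
$$\mathbb E_t[1_Re^{\iota/2}]\le\Big(\mathbb E_t\frac{1_R}{T_t1_{\mathcal B}(X^n)}\Big)^{1/2}\Big(\mathbb E_t\frac{1_R}{T_t1_{\mathcal A}(Y^n)}\Big)^{1/2}=\sqrt{P_0(R)}.$$
So by (9), the excess $\Delta=(\iota-v^2/2)_+$ satisfies $\mathbb E_t[e^{\Delta/2}-1]\le1$. By convexity, $\mathbb E_t[e^{\alpha^2\Delta}-1]\le2\alpha^2$ for small $\alpha$.

Taking $\alpha=\lambda/v$, we find that $F_j(t+i\lambda/v)e^{-\lambda^2/2}$ differs by $o(1)$ from
$$G_j(\lambda)=\sum_{R\in\mathcal R_j}\mathbb E_t\Big[1_R\exp\Big(\frac{i\lambda S}v-\frac{\lambda^2}{v^2}\big((v^2/2-\iota)_++\Gamma\big)\Big)\Big].$$
This is a nonnegative mixture of characteristic functions of possibly degenerate normal laws, so it is positive definite. Since $v^2\sinh^2(i\lambda/v)\to-\lambda^2$, the lemma follows. ∎

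*Proof of Theorem 3.* Suppose the theorem fails. Then there are $a>0$ and a sequence of pairs $(\delta,\varepsilon)$ along which $\bar r=r(\delta,\varepsilon)\to\infty$ and
$$C_\infty(\delta,\varepsilon)\ln2\le\bar r^2/2-a\bar r.$$
Put $h=\rho a/8$, $\tau=Q^{-1}(\varepsilon)-2h$ and $z=Q^{-1}(\delta)-2h$. Then $r=(\tau+\sigma z)/\rho$ lies in $[\bar r-a/2,\bar r]$. Lemma 5 gives protocols with
$$l\ln2\le r^2/2-ar/2+3,\qquad\varepsilon'=Q(\tau+h),\qquad\delta'=Q(z+h).$$
The numbers $\tau,z$ are bounded below, so $\varepsilon'\le Ke^{-\tau^2/2}$ and (8) eventually holds.

Pass to a subsequence on which $\tau$ and $z$ converge in $(-\infty,\infty]$. At least one limit is infinite. If both are, then (14) fails, because $Q(x+h)/Q(x)\to0$ as $x\to\infty$. So exactly one limit is finite.

On the real axis $F_j\le1$. Hence, by (11), the functions $\xi\mapsto H_j(\xi/v)$ are eventually defined and uniformly bounded on each compact subset of $\mathbb C$. By Montel's theorem we may assume that they converge locally uniformly to entire functions $\varphi_j$. These satisfy $\varphi_0+\varphi_1+\varphi_2=e^{\xi^2/2}$.

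By Lemma 9, each $\lambda\mapsto\varphi_j(i\lambda)$ is positive definite. By Bochner's theorem, it is the Fourier transform of a nonnegative measure $\Lambda_j$. The three measures sum to the standard normal law. Therefore
$$\varphi_j(\xi)=\int e^{\xi x}\,d\Lambda_j(x)\qquad\text{for all }\xi\in\mathbb C.$$
By (10), $\varphi_2(0)=0$, so $\Lambda_2=0$.

*Case 1: $\tau\to\infty$ and $z\to z_\infty$.* By (10), $H_0(-t)\to0$. So (13), with $b=3$ and $s=-t$, gives $I_0\to0$. On the imaginary segment $|H_0|\le1$, and dominated convergence yields
$$0=\int_{\mathbb R}\frac{\varphi_0(i\lambda)}{(1-i\lambda/3)^2}\,d\lambda=2\pi\int_{x<0}9|x|e^{3x}\,d\Lambda_0(x).$$
The second equality is Fourier inversion for the density $9xe^{-3x}$ on $(0,\infty)$.

Thus $\Lambda_0$ vanishes on $(-\infty,0)$, and $\Lambda_1$ equals the standard normal law there. Since $v(t_*-t)\to z_\infty$ and $\Lambda_1\ge0$,
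$$\delta'\ge F_1(t_*)\longrightarrow e^{-z_\infty^2/2}\varphi_1(z_\infty)\ge\int_{-\infty}^0\frac{e^{-(x-z_\infty)^2/2}}{\sqrt{2\pi}}\,dx=Q(z_\infty).$$
This contradicts $\delta'\to Q(z_\infty+h)$.

*Case 2: $z\to\infty$ and $\tau\to\tau_\infty$.* Now $H_1(t_*-t)\to0$. Using (13) with $b=-3$ and $s=t_*-t$, we find in the same way that $\Lambda_1$ vanishes on $(0,\infty)$. Hence
$$\varepsilon'\ge F_0(0)\longrightarrow e^{-\tau_\infty^2/2}\varphi_0(-\tau_\infty)\ge Q(\tau_\infty).$$
This contradicts $\varepsilon'\to Q(\tau_\infty+h)$. ∎

## VI. Concluding remarks

For the binary and Gaussian symmetric sources, interaction saves only $o(r)$ of about $r^2/(2\ln2)$ bits. When $\log(1/\delta)$ and $\log(1/\varepsilon)$ are comparable, it saves only $O(\log r)$ bits.

The compactness argument in Section V gives no rate for the $o(r)$ term. We do not know whether the remainder is $O(\log r)$ when one error is fixed. We have also not treated $\delta\to1$, which [1] studies for one-way tests.

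Finally, Theorem 1 holds for every finite source with maximal correlation in $(0,1)$, but our lower bounds concern only the two symmetric sources. Lemma 6 uses their structure, and the joint dependence on $\delta$ and $\varepsilon$ for interactive tests of a general source is not settled here.
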